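# Graphical-model based generalized linear models with an unknown graph: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Graph-based estimators for high dimensional generalized linear models rest on one identity: for Gaussian predictors, the coefficient vector is proportional to the precision matrix times the vector of marginal covariances with the response. We study estimation when $k$ of these $p$ covariances are nonzero and each neighborhood of the predictor graph has at most $d$ nodes, so that up to $kd$ coefficients are nonzero. We assume Gaussian predictors with bounded spectrum, a bounded coefficient norm, a known exponential family with bounded variance function, and $kd\le p^{1-\delta}$. When the graph is unknown and $n\gtrsim d^2\log^2p$, the minimax squared error from $n$ observations is of order $\{(k+d)\log p+d\sqrt{k\log p}\}/n$, capped at one. For smaller $n$ this expression is correct within a factor $\sqrt{\log p}$. When the graph is known, the rate is $(k\log p+d)/n$, again capped at one. The upper bounds are attained in polynomial time, with no lower bound on edge weights and no incoherence condition. Consistency is therefore possible with polynomially fewer observations than nonzero coefficients, even without the graph. In contrast, the class contains a model on which likelihood penalized by any sign-invariant norm needs order $kd$ observations, even when the true graph is supplied.

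**MSC2020 subject classifications:** Primary 62J12, 62C20; secondary 62H22.

**Keywords and phrases:** Predictor graph, minimax rate, inverse regression, sparse precision matrix, double sparsity.

**Contents:** 1. Introduction. 2. Methodology. 3. Computation. 4. Theoretical properties. 5. Examples. 6. Discussion. Appendix A: Proofs of main theorems.

## 1. Introduction

A generalized linear model (GLM) with more predictors than observations can be fitted only under structural assumptions. The usual assumption is sparsity. With $s_0$ nonzero coefficients among $p$, the Lasso [24] has squared error of order $s_0\log p/n$ [17]. If the nonzero coefficients fill $k$ known disjoint groups of size $d$, a group penalty improves this to $k(d+\log p)/n$ in linear regression [11]. Neither bound falls below $s_0/n$.

Yu and Liu [26] obtained groups from the predictors themselves. The regression vector is $\Omega\eta$, where $\Omega$ is the precision matrix of the predictors and $\eta$ contains their marginal covariances with the response. If $\eta$ has $k$ nonzero entries, the regression vector is a sum of $k$ vectors, each supported on one neighborhood of the predictor graph. This led to node-wise penalties for discriminant analysis [16] and GLMs [27], and to doubly sparse versions [23, 10]. Li, Xu and Gao [15] proved error bounds for the doubly sparse GLM estimator when $n\gtrsim s_0\log p$. They assume that the graph is known and that every neighbor of a relevant predictor is relevant, which we call the closure condition. They note that closure excludes chain graphs, and they suggest estimating an unknown graph on part of the sample. This leaves two basic questions: how much can the structure $\Omega\eta$ gain, and how much of the gain survives when the graph is unknown?

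Let $d$ bound the size of a neighborhood, and suppose the graph is unknown. The best bounds we know of come from two routes. Treating $\Omega\eta$ as a $kd$-sparse vector gives squared error $kd\log p/n$, as in direct discriminant analysis [3]. Alternatively, one can estimate $\Omega$ and $\eta$ separately, in the spirit of [9]. The optimal spectral norm error for $\Omega$ is $d\sqrt{\log p/n}$ [22], so this route gives $(k+d^2)\log p/n$. When $k=d$, both routes ask for about $d^2$ observations.

In this paper we answer both questions for Gaussian predictors with bounded spectrum, a bounded coefficient norm and a known family with bounded variance function. Table 1 summarizes the answer for $kd\le p^{1-\delta}$.

TABLE 1. *Sample size for consistent estimation, up to logarithmic factors.*

| Method | Sample size | Case $k=d$ |
|---|---|---|
| Likelihood with a sign-invariant norm penalty, graph known or not | at least $kd$ | $d^2$ |
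| Spectral norm bound for the plug-in estimator | $k+d^2$ | $d^2$ |
| Minimax, graph unknown | $k+d\sqrt k$ | $d^{3/2}$ |
| Minimax, graph known | $k+d$ | $d$ |

The main result is the third row. When $n\gtrsim d^2\log^2p$ we also determine its logarithmic factors, and the new term in the rate is $d\sqrt{k\log p}/n$. The estimators run in polynomial time and need neither $k$ nor $d$. They do not require closure, and the edges may be too weak for the graph to be recovered. The first row, proved in Theorem 4.4, covers the estimator of [15] under every choice of tuning parameters.

Several ingredients come from earlier work. The reduction of a Gaussian-design GLM to a linear problem is due to Brillinger [2], and a rescaling step appears in [8]. We use the linear programs of [4, 3], the debiasing formula of [12], and neighborhood regressions as in [20]. Centering an $\ell_1$ program at a preliminary estimate is familiar from transfer learning [1, 14], and screening rows by their energy from multi-task learning [13]. The square root is related to the elbow for sparse linear functionals in Gaussian sequence models [5, 6, 7]. The idea that modelling the predictors can save observations appears in [18]. To our knowledge, the rate for an unknown graph and its lower bound are new.

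Section 2 describes the model and the method, and Section 3 gives the algorithms. Section 4 states the results, and Section 5 illustrates them. Section 6 discusses their limits. All proofs are in the Appendix.

**Notation.** We take $p\ge3$ and write $\ell=\log p$. For a vector, $\|\cdot\|_q$ is the $\ell_q$ norm. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $A_i$ is row $i$, and $A_{\cdot J}$ consists of the columns in $J$. The coordinate vectors are $e_j$. Hard and soft thresholding, $\mathrm{HT}(x,\lambda)=x\mathbf 1\{|x|>\lambda\}$ and $\mathrm{ST}(x,\lambda)=\mathrm{sign}(x)(|x|-\lambda)_+$, act entrywise. Positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on the quantities $b,M,R,\delta$ of Section 4.

## 2. Methodology

Let $(X_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,y)$. Here $X\sim N_p(0,\Sigma)$, and given $X$ the response has density

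$$\exp\{y\theta-b(\theta)\},\qquad \theta=X^{\mathrm T}\beta^0,$$

with respect to a fixed measure. We allow further independent predictor vectors $X_{n+1},\dots,X_N$ without responses. The usual setting is $N=n$. Keeping $N$ separate shows which part of the error comes from the graph.

Let $\Omega=\Sigma^{-1}$ have columns $\omega_j$. The neighborhood of node $j$ is $\mathcal N_j=\{i:\Omega_{ij}\ne0\}$, which contains $j$. Gaussian integration by parts gives

$$\eta:=\mathrm{Cov}(X,y)=\kappa\Sigma\beta^0,\qquad \kappa=\mathbb E\,b''(X^{\mathrm T}\beta^0),$$

and hence

$$\beta^0=\kappa^{-1}\Omega\eta=\kappa^{-1}\sum_{j:\,\eta_j\ne0}\eta_j\omega_j. \tag{2.1}$$

The summands are the latent components of [26, 27, 15]. A node-wise penalty uses only the fact that component $j$ is supported on $\mathcal N_j$. However, its direction $\omega_j$ is a property of the predictors alone. An observation contains one response, but it contributes to all $k$ neighborhood regressions at once. The $k$ directions can thus be learned in parallel, and the difficulty is to control how their errors add up.

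We first isolate that difficulty. Suppose that $\|\Sigma\|\le M$ and $\|\beta^0\|_2\le R$, and let $\nu_0=R\sqrt M$. For $g\sim N(0,1)$ define the increasing function

$$\psi(\nu)=\mathbb E[g\,b'(\nu g)]=\nu\,\mathbb E\,b''(\nu g).$$

Put $\phi(r)=\psi^{-1}(r)/r$ on $(0,\psi(\nu_0)]$. Extend $\phi$ continuously to zero, and as a constant beyond $\psi(\nu_0)$. If $\nu^2=\mathrm{Var}(X^{\mathrm T}\beta^0)$, then $\eta^{\mathrm T}\Omega\eta=\kappa^2\nu^2=\psi(\nu)^2$. Therefore

$$\beta^0=\phi\big(\sqrt{\eta^{\mathrm T}\Omega\eta}\big)\,\Omega\eta. \tag{2.2}$$

Fix a large constant $K$. With $n_0=\lfloor n/2\rfloor$, estimate $\eta$ by

$$v=\mathrm{HT}\Big(\frac1{n_0}\sum_{i\le n_0}X_i\{y_i-b'(0)\},\ K\sqrt{\ell/n}\Big),\qquad w=\frac v{\|v\|_2},\qquad J=\mathrm{supp}(v).$$

Given an estimate $\widehat u$ of $u=\Omega w$, we report

$$\widehat\beta=\Pi_R\big[\phi(\widehat r)\,\|v\|_2\,\widehat u\big],\qquad \widehat r=\|v\|_2\,(w^{\mathrm T}\widehat u)_+^{1/2}, \tag{2.3}$$

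where $\Pi_R$ projects onto the Euclidean ball of radius $R$. If $v=0$, we set $w=\widehat u=0$.

It remains to multiply a known $k$-sparse unit vector by an unknown sparse precision matrix. Let $\lambda=K\sqrt{\ell/N}$. Each column of $\Omega$ can be estimated with $\ell_1$ error of order $d\lambda$. Since $\|w\|_1\le\sqrt k$, the plug-in estimate of $u$ has $\ell_1$ error of order $d\sqrt k\lambda$. Its Euclidean error may be much worse than optimal, because many missed edges can end at the same predictor. We correct this by returning to the single equation $\Sigma u=w$, whose sample version holds to accuracy $\lambda$ in each coordinate. The resulting squared error is the product of the two accuracies, $d\sqrt k\lambda^2$.

A further factor $\sqrt\ell$ can be saved. A predictor at which many missed edges end can be detected from their total energy, even when none is visible individually. Once these predictors are located, correcting them involves no search over $p$ coordinates.

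## 3. Computation

From $X_{n_0+1},\dots,X_N$ form five disjoint blocks of size $N_1=\lfloor N/10\rfloor$. Let $S_1,\dots,S_5$ be their sample second-moment matrices. Let $\mathcal D(a,u_0)$ denote any solution of the linear program

$$\min_{x\in\mathbb R^p}\|x-u_0\|_1\quad\text{subject to}\quad\|S_1x-a\|_\infty\le\lambda .$$

If any step of an estimator is undefined or infeasible, the estimator returns zero.

---

**Algorithm 1** Recentered linear program for an unknown graph

1. Compute $\widetilde\omega_j=\mathcal D(e_j,0)$ for $j=1,\dots,p$.
2. Form $\widetilde u=\sum_{j\in J}w_j\widetilde\omega_j$.
3. Return $\widehat u=\mathcal D(w,\widetilde u)$.

---

**Algorithm 2** Refinement by row energies

1. Run Algorithm 1. With $\widetilde\Omega=(\widetilde\omega_1,\dots,\widetilde\omega_p)$, set
$$\widehat\Omega=\mathrm{HT}\big(\widetilde\Omega+\widetilde\Omega^{\mathrm T}-\widetilde\Omega^{\mathrm T}S_2\widetilde\Omega,\ \lambda\big).$$
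2. For $s=3,4$ let $F^{(s)}=(\widehat\Omega-\widehat\Omega S_s\widehat\Omega)_{\cdot J}$. With $\tau=\lambda^2\sqrt{1+|J|/\ell}$, set
$$\mathcal I=\{i:\langle F^{(3)}_i,F^{(4)}_i\rangle>\tau\}.$$
3. Compute $z=\widehat u+\widehat\Omega(w-S_5\widehat u)$.
4. Return $\widehat u^\sharp$, where $\widehat u^\sharp_i=z_i$ for $i\in\mathcal I$ and
$$\widehat u_i^\sharp=(\widehat\Omega w)_i+\mathrm{ST}\big(z_i-(\widehat\Omega w)_i,\lambda\big)\quad\text{for }i\notin\mathcal I.$$

---

**Algorithm 3** Neighborhood regressions for a given graph $H$

1. For $j\in J$, regress predictor $j$ on its neighbors in $H$, excluding $j$, by least squares in block 1. Pad the coefficients with zeros to obtain $\widehat\theta_j\in\mathbb R^p$.
2. Let $\widehat\sigma_j^2$ be the unbiased residual variance of the same regression in block 2, clipped to $[1/M,M]$.
3. Return $\widehat u_H=\sum_{j\in J}w_j\widehat\sigma_j^{-2}(e_j-\widehat\theta_j)$.

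---

We write $\widehat\beta$, $\widehat\beta^\sharp$ and $\widehat\beta_H$ for the estimators obtained by inserting these three outputs into (2.3). Apart from one evaluation of the scalar function $\phi$, each uses only matrix arithmetic and at most $p+1$ linear programs. None takes $k$ or $d$ as input.

## 4. Theoretical properties

**Assumption 1.** *The function $b$ is known and finite on $\mathbb R$, and $0<b''\le c_b$.*

**Assumption 2.** *The predictors are Gaussian with $M^{-1}I\preceq\Omega\preceq MI$, and $\|\beta^0\|_2\le R$, for known constants $M>1$ and $R>0$.*

**Assumption 3.** *The vector $\eta=\mathrm{Cov}(X,y)$ has at most $k\ge1$ nonzero entries, and $|\mathcal N_j|\le d$ for every $j$.*

**Remark 4.1.** Assumption 1 includes logistic regression and the Gaussian linear model with known variance. Assumption 3 is the structure (2.1) that motivates node-wise penalties. It places no lower bound on the nonzero entries of $\Omega$, $\eta$ or $\beta^0$. It is stronger than asking only that $\beta^0$ be supported on $k$ neighborhoods, and our gains come from this difference.

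We begin with the upper bounds for an unknown graph. Throughout, $K$ is a sufficiently large constant determined by $b,M,R$.

**Theorem 4.1.** *Under Assumptions 1–3, each of the following holds with probability at least $1-Cp^{-2}$.*

*(i) For all $N\ge n$,*
$$\|\widehat\beta-\beta^0\|_2^2\le C\Big(\frac{k\log p}n+\frac{d\sqrt k\,\log p}N\Big).$$

*(ii) If $N\ge C_0d^2\log^2p$, for a constant $C_0$ determined by $b,M,R$, then*
$$\|\widehat\beta^\sharp-\beta^0\|_2^2\le C\Big(\frac{k\log p}n+\frac{d\log p+d\sqrt{k\log p}}N\Big).$$

Let $\Theta(k,d)$ be the set of pairs $(\Omega,\beta^0)$ satisfying Assumptions 2 and 3. For any parameter set $\Theta$, define the minimax squared error

$$\mathcal E(\Theta)=\inf\Big\{r:\ \sup_\Theta P(\|\check\beta-\beta^0\|_2^2>r)\le\tfrac14\ \text{ for some estimator }\check\beta\Big\}.$$

The minimax statements need room for the relevant predictors to be hidden.

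**Assumption 4.** *For a fixed $\delta\in(0,1)$ we have $kd\le p^{1-\delta}$, and $p$ exceeds a constant determined by $b,M,R,\delta$.*

**Theorem 4.2.** *For every family satisfying Assumption 1, and under Assumption 4,*
$$\mathcal E(\Theta(k,d))\ge c\,\rho,\qquad \rho:=\min\Big\{1,\ \frac{k\log p}n+\frac{d\log p+d\sqrt{k\log p}}N\Big\}.$$

The error of (2.3) never exceeds $2R$, so the two theorems give the main result.

**Corollary 4.1.** *Under Assumptions 1 and 4, $\mathcal E(\Theta(k,d))\asymp\rho$ whenever $N\ge C_0d^2\log^2p$. For all $N\ge n$,*
$$c\rho\le\mathcal E(\Theta(k,d))\le C\rho\sqrt{\log p}.$$

**Remark 4.2.** The same statements hold for the prediction error $(\check\beta-\beta^0)^{\mathrm T}\Sigma(\check\beta-\beta^0)$, by Assumption 2. Take $N=n$. The term $d\sqrt{k\log p}$ dominates when $\log p\ll k\ll d^2/\log p$. When $d\le\sqrt k$, Theorem 4.1(i) gives $k\log p/n$, which is the rate for independent predictors.

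Next we measure what knowledge of the graph is worth. For a graph $H$, let $\Theta_H(k,d)$ consist of the elements of $\Theta(k,d)$ whose predictor graph is contained in $H$. Neighborhood sizes in $H$ include the center node.

**Theorem 4.3.** *Let Assumption 1 hold.*

*(i) Suppose that every neighborhood of $H$ has at most $D$ nodes, and let $0<\varepsilon<1$. On $\Theta_H(k,d)$, with probability at least $1-\varepsilon-Cp^{-2}$,*
$$\|\widehat\beta_H-\beta^0\|_2^2\le C\Big(\frac{k\log p}n+\frac D{\varepsilon N}\Big).$$

*(ii) Under Assumption 4, every graph $H$ whose largest neighborhood has exactly $d$ nodes satisfies*
$$\mathcal E(\Theta_H(k,d))\asymp\min\Big\{1,\ \frac{k\log p}n+\frac dN\Big\}.$$

If the supplied graph contains false edges, each component in (2.1) is sparse within its supplied neighborhood. This is a doubly sparse model, and its rate lies between the two rates above.

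**Corollary 4.2.** *Let Assumptions 1 and 4 hold, and let $d\le D\le p/2$. With the maximum taken over graphs $H$ whose neighborhoods have at most $D$ nodes,*
$$c\min\Big\{1,\frac{k\log p}n+\frac{\min(D,d\sqrt k)}N\Big\}\le\max_H\mathcal E(\Theta_H(k,d))\le C\Big\{\frac{k\log p}n+\frac{\min(D,d\sqrt k\log p)}N\Big\}.$$

Thus, in the worst case and up to a logarithm, a supplied graph stops helping once its neighborhoods are $\sqrt k$ times too large.

Finally, we show that the usual penalized likelihood estimators cannot reach these rates. Let $\mathbf X$ be the $n\times p$ design matrix and $\mathbf y$ the response vector. Call a vector $\check\beta$ *sign-aligned* if

$$\check\beta_j\,(\mathbf X^{\mathrm T}\mathbf r)_j\ge0\ \text{ for all }j,\qquad\text{for some }\mathbf r\in\mathbb R^n\setminus\{0\}. \tag{4.1}$$

**Theorem 4.4.** *Let Assumption 1 hold, with $d\ge2$ and $kd\le p$. There is $(\Omega,\beta^0)\in\Theta(k,d)$ whose graph consists of $k$ disjoint stars and isolated nodes, which satisfies the closure condition, and for which the following holds. If $n\le ckd$, then with probability at least $1-2e^{-ckd}$, every sign-aligned vector has $\|\check\beta-\beta^0\|_2^2\ge c$.*

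**Remark 4.3.** Let $\mathcal R$ be a finite convex penalty that is invariant under coordinate sign changes and has zero as its only minimizer. Every minimizer $\check\beta$ of the penalized negative log-likelihood is sign-aligned.

Indeed, with $\mathbf r=\mathbf y-b'(\mathbf X\check\beta)$, the vector $\mathbf X^{\mathrm T}\mathbf r/n$ is a subgradient of $\mathcal R$ at $\check\beta$. The subgradient inequality at $\check\beta-2\check\beta_je_j$ gives the inequalities in (4.1). If $\mathbf r=0$, then $\check\beta=0$, and (4.1) is trivial.

This covers the Lasso, ridge regression, the elastic net and the graph penalties of [26, 27, 23, 15]. The weights and tuning parameters may depend on the data and on the true graph in any way.

## 5. Examples

We illustrate the results on three kinds of precision matrix, taking $N=n$ and assuming Assumptions 1 and 2.

**Example 1** (block diagonal $\Omega$). Take the stars of Theorem 4.4 with $k=d=\lfloor n^{3/5}\rfloor$ and $p=n^2$. There are about $n^{6/5}$ nonzero coefficients, and every estimator in Remark 4.3 is inconsistent. Without the graph, $\widehat\beta$ has squared error $O_P(n^{-1/10}\log n)$. With the graph, $\widehat\beta_H$ has squared error $O_P(n^{-2/5}\log n)$.

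**Example 2** (banded $\Omega$). A chain graph is connected, so closure allows only the empty support and the full support. Theorem 4.1 applies with $d=3$. It gives squared error $O_P(k\log p/n)$ for every $k$-sparse $\eta$, even if the order of the chain is unknown.

**Example 3** (general sparse $\Omega$). Take $k=d=\lfloor n^{2/5}\rfloor$ and $p=n^2$. The Lasso and plug-in bounds are both $n^{-1/5}\log n$. The minimax rate is $n^{-2/5}\sqrt{\log n}$ when the graph is unknown, and $n^{-3/5}\log n$ when it is known. Hence no method that estimates the graph, with or without sample splitting, can match the known-graph rate uniformly over $\Theta(k,d)$.

## 6. Discussion

In the model studied here, the number of nonzero coefficients does not determine the difficulty of estimation. With a known graph, the number of marginally associated predictors and the neighborhood size enter additively. With an unknown graph, the neighborhood size is multiplied by $\sqrt k$, up to logarithms. The lower bound identifies the cause: many weak edges can share an endpoint, and their effects on its coefficient add up.

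One gap remains. For $N<C_0d^2\log^2p$, our upper and lower bounds can differ by a factor $\sqrt{\log p}$.

The results also have limits of scope. The predictors are Gaussian, whereas [15] allows sub-Gaussian designs. The constants depend on $M$ and $R$, so we make no claim about growing condition numbers or growing signal strength. We treat estimation and prediction, not support recovery. The constant $K$ comes from the proofs, and its practical choice would need a numerical study.

## Appendix A: Proofs of main theorems

Bernstein's inequality, covering bounds, Gaussian concentration and Fano's inequality are used in their standard forms [25]. Since the error of (2.3) is at most $2R$, in each upper bound we may assume that the stated rate is below a small constant. In particular, $n/\ell$ and $N/\ell$ are large. We begin with two lemmas.

**Lemma A.1.** *(i) Let $a\in\mathbb R^p$ and $B\in\mathbb R^{p\times q}$ be independent of $S_s$, with $q+\ell\le N$. With probability at least $1-2p^{-6}$,*
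$$\|B^{\mathrm T}(S_s-\Sigma)a\|_2\le C_*\|a\|_2\|B\|\sqrt{(q+\ell)/N},$$
*where $C_*$ depends only on $M$.*

*(ii) With probability at least $1-Ce^{-cN}$, every $\Delta$ with $\|S_1\Delta\|_\infty\le2\lambda$ satisfies*
$$\|\Delta\|_2^2\le C\big(\lambda\|\Delta\|_1+\lambda^2\|\Delta\|_1^2\big).$$

*Proof.* For a unit vector $x\in\mathbb R^q$, the product $(X^{\mathrm T}Bx)(X^{\mathrm T}a)$ has sub-exponential norm at most an absolute constant times $M\|a\|_2\|B\|$. Bernstein's inequality and a union bound over a $1/2$-net of size at most $5^q$ prove (i).

For (ii), Theorem 1 of [21] states that, with probability at least $1-Ce^{-cN_1}$,
$$(\Delta^{\mathrm T}S_1\Delta)^{1/2}\ge\tfrac14\|\Sigma^{1/2}\Delta\|_2-9\big(\max_j\Sigma_{jj}\,\ell/N_1\big)^{1/2}\|\Delta\|_1\quad\text{for all }\Delta.$$
Combine this with $\Delta^{\mathrm T}S_1\Delta\le2\lambda\|\Delta\|_1$. □

**Lemma A.2.** *Suppose that $k\ell\le n$. On an event of probability at least $1-p^{-2}$, determined by the first $n_0$ observations, $|J|\le k$ and the estimator (2.3) satisfies, for every $\widehat u$,*
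$$\|\widehat\beta-\beta^0\|_2^2\le C\big(k\ell/n+\|\widehat u-\Omega w\|_2^2\big).$$

*Proof.* Given $X$, the variable $y-b'(\theta)$ has moment generating function at most $\exp(c_bt^2/2)$. Also $|b'(\theta)-b'(0)|\le c_b|\theta|$. Thus $y-b'(0)$ is sub-Gaussian. By Bernstein's inequality, the average defining $v$ is within $K\sqrt{\ell/n}$ of $\eta$ in every coordinate, with the stated probability. On this event,
$$J\subseteq\mathrm{supp}(\eta),\qquad\|v-\eta\|_2^2\le4K^2k\ell/n,\qquad\|v\|_2\le C.$$

Put $x=\|v\|_2\widehat u$, $r^2=\eta^{\mathrm T}\Omega\eta$ and $e=\|v-\eta\|_2+\|x-\Omega\eta\|_2$. Then
$$e\le(1+M)\|v-\eta\|_2+C\|\widehat u-\Omega w\|_2.$$
Both $\|\eta\|_2$ and $\|\Omega\eta\|_2$ are at most $\sqrt Mr$, so
$$|\widehat r^2-r^2|\le|v^{\mathrm T}x-\eta^{\mathrm T}\Omega\eta|\le2\sqrt M\,re+e^2.$$
If $r>e$, divide by $r$. Otherwise use $|\widehat r-r|\le|\widehat r^2-r^2|^{1/2}$. In both cases $|\widehat r-r|\le Ce$.

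The derivative $\psi'(\nu)=\mathbb E[g^2b''(\nu g)]$ is continuous and positive on $[0,\nu_0]$. Hence $\phi$ is bounded and $t\mapsto t\phi(t)$ is Lipschitz. It follows that
$$r|\phi(\widehat r)-\phi(r)|\le|\widehat r\phi(\widehat r)-r\phi(r)|+\phi(\widehat r)|\widehat r-r|\le Ce.$$
By (2.2),
$$\|\phi(\widehat r)x-\beta^0\|_2\le\phi(\widehat r)e+\sqrt M\,r|\phi(\widehat r)-\phi(r)|\le Ce.$$
The projection $\Pi_R$ cannot increase this error. □

In the upper bounds we condition on the first $n_0$ observations, on the event of Lemma A.2. That lemma settles the case $v=0$. We may therefore treat $w$ as a fixed $k$-sparse unit vector and bound the error in estimating $u=\Omega w$.

### A.1. Proof of Theorem 4.1

*Proof.* We apply Lemma A.1(i) at most $Cp^2$ times, so the total failure probability is at most $Cp^{-2}$. Put $C_1=8M^2C_*$, and take $K\ge3C_1$. For vectors $a,a'$ of norm at most $2M$, the lemma gives
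$$|a'^{\mathrm T}(S_s-\Sigma)a|\le C_1\sqrt{\ell/N}\le\lambda/2. \tag{A.1}$$

**Part (i).** By (A.1), each $\omega_j$ is feasible for the program defining $\widetilde\omega_j$, and $u$ is feasible for the program defining $\widehat u$.

Let $\Delta=\widetilde\omega_j-\omega_j$. Then $\|S_1\Delta\|_\infty\le2\lambda$. The inequality $\|\widetilde\omega_j\|_1\le\|\omega_j\|_1$ gives
$$\|\Delta\|_1\le2\|\Delta_{\mathcal N_j}\|_1\le2\sqrt d\,\|\Delta\|_2.$$
Since $d\lambda^2$ is small, Lemma A.1(ii) yields
$$\|\widetilde\omega_j-\omega_j\|_2\le C\sqrt d\,\lambda,\qquad\|\widetilde\omega_j-\omega_j\|_1\le Cd\lambda. \tag{A.2}$$

Consequently $\|\widetilde u-u\|_1\le C\|w\|_1d\lambda\le Cd\sqrt k\lambda$. By optimality, $\|\widehat u-u\|_1\le2\|\widetilde u-u\|_1$. Also $\|S_1(\widehat u-u)\|_\infty\le2\lambda$. Write $x=d\sqrt k\lambda^2$, which we may assume is at most one. A second use of Lemma A.1(ii) gives
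$$\|\widehat u-u\|_2^2\le C(x+x^2)\le Cx. \tag{A.3}$$
Lemma A.2 proves (i).

**Part (ii).** Put $\epsilon=d\lambda$. Since $k\le N$ and $N\ge C_0d^2\ell^2$,
$$\epsilon\le K/\sqrt{C_0\ell},\qquad x\le K^2/\sqrt{C_0}.$$
For large $C_0$, (A.2) and (A.3) hold, and $\widehat u$ and all $\widetilde\omega_j$ have norm at most $2M$.

*Step 1: the matrix $\widehat\Omega$.* We have the identity
$$\widetilde\Omega+\widetilde\Omega^{\mathrm T}-\widetilde\Omega^{\mathrm T}S_2\widetilde\Omega-\Omega=-(\widetilde\Omega-\Omega)^{\mathrm T}\Sigma(\widetilde\Omega-\Omega)-\widetilde\Omega^{\mathrm T}(S_2-\Sigma)\widetilde\Omega.$$
By (A.1) and (A.2), its entries are bounded in absolute value by $Cd\lambda^2+\lambda/2\le\lambda$. Thus $E=\Omega-\widehat\Omega$ is symmetric, vanishes wherever $\Omega$ does, and has entries bounded by $2\lambda$. Therefore
$$\|E\|\le2\epsilon,\qquad\|Ee_j\|_2\le2\sqrt d\,\lambda,\qquad\|\widehat\Omega\|\le2M.$$

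*Step 2: the set $\mathcal I$.* Given the first two blocks, $F^{(3)}$ and $F^{(4)}$ are independent with common mean
$$F=(E-E\Sigma E)_{\cdot J},\qquad\|F\|_F^2\le C|J|d\lambda^2.$$
Let $\xi_i^{(s)}=F_i^{(s)}-F_i$. Apply Lemma A.1(i) with $a=\widehat\Omega e_i$, conditioning also on $S_3$ for the last bound. This gives
$$|\langle\xi_i^{(s)},F_i\rangle|\le C_1\|F_i\|_2\sqrt{\ell/N},\qquad\|\xi_i^{(3)}\|_2\le C_1\sqrt{(|J|+\ell)/N},$$
$$|\langle\xi_i^{(3)},\xi_i^{(4)}\rangle|\le C_1\|\xi_i^{(3)}\|_2\sqrt{\ell/N}.$$
Since $\tau=K^2\sqrt{\ell(|J|+\ell)}/N$, it follows that
$$\big|\langle F_i^{(3)},F_i^{(4)}\rangle-\|F_i\|_2^2\big|\le\tfrac12\|F_i\|_2^2+\frac{3C_1^2}{K^2}\tau\le\tfrac12\|F_i\|_2^2+\tfrac12\tau.$$
Hence $\|F_i\|_2^2>\tau/3$ on $\mathcal I$, and $\|F_i\|_2^2\le3\tau$ off $\mathcal I$. In particular,
$$|\mathcal I|\le3\|F\|_F^2/\tau\le Cd\sqrt{k\ell}. \tag{A.4}$$
As the target rate is small, $|\mathcal I|+\ell\le N$.

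*Step 3: the coordinates outside $\mathcal I$.* Since $E_{ij}=0$ unless $j\in\mathcal N_i$, we can write $Ew=f+f'$, where
$$f_i=\sum_{j\in J\cap\mathcal N_i}F_{ij}w_j,\qquad f_i'=\sum_{j\in J\cap\mathcal N_i}(E\Sigma E)_{ij}w_j.$$
Each $j$ belongs to at most $d$ neighborhoods. The Cauchy–Schwarz inequality gives
$$\sum_{i\notin\mathcal I}f_i^2\le3\tau\sum_i\sum_{j\in\mathcal N_i}w_j^2\le3d\tau,$$
$$\|f'\|_1\le\sum_j|w_j|\sqrt d\,\|E\Sigma Ee_j\|_2\le C\epsilon d\sqrt k\,\lambda.$$
Using $\min(|f_i+f_i'|,2\lambda)^2\le2f_i^2+4\lambda|f_i'|$, we obtain
$$\sum_{i\notin\mathcal I}\min\{|(Ew)_i|,2\lambda\}^2\le C(d\tau+\epsilon x). \tag{A.5}$$

*Step 4: the final correction.* Since $\widehat\Omega\Sigma=I-E\Sigma$,
$$z-u=\chi+\zeta,\qquad\chi=E\Sigma(\widehat u-u),\qquad\zeta=-\widehat\Omega(S_5-\Sigma)\widehat u.$$
By (A.3), $\|\chi\|_2^2\le C\epsilon^2x$. The objects $\widehat\Omega$, $\widehat u$ and $\mathcal I$ are independent of $S_5$. Lemma A.1(i) therefore gives
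$$\|\zeta\|_\infty\le\lambda,\qquad\|\zeta_{\mathcal I}\|_2^2\le C(|\mathcal I|+\ell)/N.$$

Soft thresholding is 1-Lipschitz, and $|\mathrm{ST}(a+a',\lambda)-a|\le\min(|a|,2\lambda)$ whenever $|a'|\le\lambda$. As $z-\widehat\Omega w=Ew+\chi+\zeta$, we have for $i\notin\mathcal I$
$$|\widehat u_i^\sharp-u_i|\le|\chi_i|+\min\{|(Ew)_i|,2\lambda\}.$$
On $\mathcal I$ the error is $\chi_i+\zeta_i$. By (A.4), (A.5) and $\epsilon\le C/\sqrt\ell$,
$$\|\widehat u^\sharp-u\|_2^2\le C\Big(\frac{|\mathcal I|+\ell}N+d\tau+\epsilon x\Big)\le C\,\frac{d\ell+d\sqrt{k\ell}}N.$$
Lemma A.2 completes the proof. □

### A.2. Proof of Theorem 4.2

We first set up a family of models. Choose disjoint sets of predictors, called hubs and leaves, with at most $k$ hubs. For a matrix $A$ with rows indexed by leaves and columns by hubs, put
$$\Omega_A=\begin{pmatrix}I&A^{\mathrm T}\\A&I\end{pmatrix},\qquad\beta_A=\Omega_A\begin{pmatrix}\gamma\\0\end{pmatrix}=\begin{pmatrix}\gamma\\A\gamma\end{pmatrix},$$
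where $\gamma$ has equal positive entries and norm $R/2$. All other predictors are independent standard normal variables with zero coefficients.

If $\|A\|\le a_0:=\min(1-1/M,1/3)$, then Assumption 2 holds. By (2.1), $\eta$ is supported on the hubs.

Let $f_A$ be the joint density of the $N$ predictor vectors. For two such matrices, Gaussian integration gives
$$\int\frac{f_Af_{A'}}{f_0}=\Big(\frac{\det\Omega_A\det\Omega_{A'}}{\det\Omega_{A+A'}}\Big)^{N/2}.$$
Here $\det\Omega_A=\det(I-AA^{\mathrm T})$ and $\|A+A'\|^2\le1/2$. Use $-t-t^2\le\log(1-t)\le-t$ on $[0,1/2]$, together with the triangle inequality for the Schatten 4-norm. We obtain
$$\log\int\frac{f_Af_{A'}}{f_0}\le N\langle A,A'\rangle+8N\max\big(\|AA^{\mathrm T}\|_F^2,\|A'A'^{\mathrm T}\|_F^2\big). \tag{A.6}$$

We use three further facts.

First, Jensen's inequality gives $\mathrm{KL}(f\|f_0)\le\log\int f^2/f_0$. Since $b''\le c_b$, the responses add at most
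$$\tfrac12nc_bM\|\beta-\beta'\|_2^2 \tag{A.7}$$
to the divergence between models with coefficients $\beta$ and $\beta'$.

Second, for laws $(P_T)_{T\in\mathcal T}$ and any law $Q$, Fano's inequality bounds the average error of any decoder from below by
$$1-\frac{\max_T\mathrm{KL}(P_T\|Q)+\log2}{\log|\mathcal T|}. \tag{A.8}$$

Third, take $L$ disjoint groups of $m\ge16$ predictors. There is a family $\mathcal T$ of at least $m^{L/4}$ sets, each containing one predictor from every group, such that any two differ in at least $L/2$ groups. Indeed, each greedy choice excludes at most $2^Lm^{L/2}$ of the $m^L$ possibilities.

The next lemma is the core of the lower bound. It averages over many graphs that give the same coefficient vector.

**Lemma A.3.** *There is an absolute constant $m_0$ with the following property. Let $q,\mu,h$ be positive integers, let $m\ge m_0$ be an integer, and put $t=q\mu$ and $L=qh$. Suppose that*
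$$tq\le k,\qquad\max(t,2h)\le d-1,\qquad tq+Lm\le p.$$
*If $q>1$, suppose also that $\mu\ge\frac12\log m$ and $h\ge6\sqrt k$. Let $H$ be the complete bipartite graph between $tq$ hubs and $Lm$ leaves, with all other nodes isolated. Then*
$$\mathcal E(\Theta_H(k,d))\ge c\min\{1,L\log m/N\}.$$

*Proof.* Divide the hubs into $t$ groups of size $q$. Draw $B\in\{0,1\}^{L\times tq}$ by placing, independently for each row and each hub group, a single one at a uniform position in that group. Every row sum equals $t$.

A column sum has law $\mathrm{Bin}(L,1/q)$, with mean $h$. If $q=1$, it equals $h$. If $q>1$, Chernoff's bound shows that some column sum exceeds $2h$ with probability at most $ke^{-h/3}\le1/4$.

The inner product of two distinct rows has law $\mathrm{Bin}(t,1/q)$, with mean $\mu$. The hypotheses imply $q\le h$, so $q^2\le L$ and
$$\mathbb E\|BB^{\mathrm T}\|_F^2\le Lt^2+L^2(\mu+\mu^2)\le3L^2\mu^2.$$
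By Markov's inequality, the event
$$\mathcal G=\{\text{all column sums are at most }2h,\ \ \|BB^{\mathrm T}\|_F^2\le12L^2\mu^2\}$$
has probability at least $1/2$.

Divide the leaves into $L$ groups of size $m$, and take the family $\mathcal T$ described above. For a small constant $c_1$, set
$$\alpha^2=c_1\min(\log m/N,\,1/L),\qquad a=\alpha/\sqrt\mu.$$
For $T\in\mathcal T$ and $B\in\mathcal G$, let $A$ equal $aB$ on the rows in $T$ and zero elsewhere. All neighborhoods then have at most $d$ nodes. The product of the largest row and column sums gives
$$\|A\|^2\le2a^2th=2L\alpha^2\le a_0^2.$$
Hence $(\Omega_A,\beta_A)\in\Theta_H(k,d)$. Moreover,
$$A\gamma=(R/2)\,\alpha\,\mathbf 1_T.$$
Thus the coefficient vector depends on $T$ but not on $B$. Distinct elements of $\mathcal T$ give coefficient vectors at squared distance at least $R^2L\alpha^2/4$.

Let $P_T$ be the law of the data when $B$ is drawn conditionally on $\mathcal G$. Let $\bar f_T$ be its predictor density, and let $Q$ correspond to $A=0$. For independent unconditioned copies $B,B'$, the variable $\langle B,B'\rangle$ has law $\mathrm{Bin}(Lt,1/q)$. If $q>1$, then $Na^2\le2c_1\le1$, and
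$$\mathbb E\,e^{Na^2\langle B,B'\rangle}\le\exp\{L\mu(e^{Na^2}-1)\}\le e^{2NL\alpha^2}.$$
If $q=1$, this expectation equals $e^{NL\alpha^2}$. Conditioning both copies on $\mathcal G$ increases it by a factor of at most four. By (A.6),
$$\log\int\frac{\bar f_T^2}{f_0}\le\log4+2NL\alpha^2+96NL^2\alpha^4.$$

The conditional law of the responses does not depend on $B$. The chain rule, (A.7) and $L\alpha^2\le1$ therefore give
$$\mathrm{KL}(P_T\|Q)\le\log4+CNL\alpha^2\le\log4+Cc_1L\log m.$$
Since $\log|\mathcal T|\ge\frac14L\log m$, the bound (A.8) is at least $1/2$ for large $m_0$ and small $c_1$.

An estimator with squared error below $R^2L\alpha^2/16$ identifies $T$. Each $P_T$ is a mixture of laws from $\Theta_H(k,d)$. Hence, for some parameter in that set, the squared error is at least $R^2L\alpha^2/16$ with probability at least $1/2$. □

*Proof of Theorem 4.2.* Take $m=\lfloor p^\delta\rfloor$. By Assumption 4, $m\ge m_0$, $\log m\asymp\ell$ and $k\le p/2$. It suffices to establish each of the three terms, capped at one.

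*The term $k\ell/n$.* Take $\Omega=I$ and the family $\mathcal T$ with $L=k$. Let $\beta^0=\alpha\mathbf 1_T$, where $\alpha^2=c_1\min(\log m/n,1/k)$. The predictor law does not depend on $T$. By (A.7), the divergence from the model $\beta^0=0$ is at most $Cc_1k\log m$. The squared separation is at least $k\alpha^2$. Thus (A.8) gives the lower bound $c\min(1,k\ell/n)$.

*The term $d\ell/N$.* If $d\le2$, the first term dominates up to a constant. Otherwise apply Lemma A.3 with $q=\mu=1$ and $h=\lfloor(d-1)/2\rfloor$.

*The term $d\sqrt{k\ell}/N$.* If $k<\ell$, the second term dominates. If $d<20\sqrt{k\ell}$, the first term dominates up to a constant. In the remaining case take
$$\mu=\lfloor\ell\rfloor,\qquad q=\lfloor\sqrt{k/\ell}\rfloor,\qquad h=\lfloor(d-1)/2\rfloor.$$
Then $tq\le k$, $t\le\sqrt{k\ell}\le d-1$, $h\ge6\sqrt k$ and $\mu\ge\frac12\log m$. Also $Lm\le kdp^\delta/2\le p/2$. Lemma A.3 applies, and $L\log m\asymp d\sqrt{k\ell}$. □

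### A.3. Proof of Theorem 4.3

*Proof.* **Part (i).** We may assume that $N_1\ge2D+6$. Write $\sigma_j^2=1/\Omega_{jj}$ and $\omega_j=\sigma_j^{-2}(e_j-\theta_j)$. The residual of the population regression of predictor $j$ on its neighbors in $H$ is $\sigma_j^2X^{\mathrm T}\omega_j$.

Let $Z$ be the data matrix of block 1, and let $Z_{(j)}$ contain the regressors used for node $j$. Put $W_j=Z_{(j)}^{\mathrm T}Z_{(j)}$ and $P_j=W_j^{-1}Z_{(j)}^{\mathrm T}$. We pad $P_j$ with zero rows to size $p\times N_1$ when needed, and set $P_j=0$ if $j$ has no neighbors. With $a_j=w_j\sigma_j^2/\widehat\sigma_j^2$ for $j\in J$, and $a_j=0$ otherwise,
$$\widehat u_H-u=\Omega(a-w)-\sum_ja_jP_jZ\omega_j. \tag{A.9}$$
The chi-square law of the residual variance gives $\mathbb E\|a-w\|_2^2\le C/N$. Also $|a_j|\le M^2|w_j|$, and $a$ is independent of $Z$. Condition on $a$.

We use the Gaussian divergence inequality [19, Proposition 1.3.1]. For a standard Gaussian vector $G$ and a vector field $V$ in the Gaussian Sobolev space $W^{1,2}$,
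$$\mathbb E\{\langle V(G),G\rangle-\mathrm{div}\,V(G)\}^2\le\mathbb E\|V(G)\|_2^2+\mathbb E\|\nabla V(G)\|_F^2.$$

Write $Z=G\Sigma^{1/2}$. Let $U^{(i)}(Z)$ be the $N_1\times p$ matrix whose column $j$ is $a_jP_j^{\mathrm T}e_i$. Coordinate $i$ of the sum in (A.9) equals $\langle V(G),G\rangle$, where
$$V(G)=U^{(i)}(G\Sigma^{1/2})\,\Sigma^{-1/2}.$$
Column $j$ of $U^{(i)}$ does not depend on column $j$ of $Z$, so $U^{(i)}$ has zero divergence. The Jacobians of $V$ and $U^{(i)}$ are similar matrices, so $V$ has zero divergence too. Summing the inequality over $i$ gives
$$\mathbb E\Big\|\sum_ja_jP_jZ\omega_j\Big\|_2^2\le M^2\sum_ja_j^2\,\mathbb E\big(\|P_j\|_F^2+\|\nabla P_j\|_F^2\big).$$

We have $\|P_j\|_F^2=\mathrm{tr}\,W_j^{-1}$. The derivative of $P_j$ in a direction $Y$ is
$$W_j^{-1}Y^{\mathrm T}(I-Z_{(j)}P_j)-P_jYP_j.$$
Hence
$$\|\nabla P_j\|_F^2\le2N_1\mathrm{tr}\,W_j^{-2}+2(\mathrm{tr}\,W_j^{-1})^2\le2(N_1+D)\,\mathrm{tr}\,W_j^{-2}.$$
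For a standard Wishart matrix $W$ of dimension $q<D$ with $N_1$ degrees of freedom,
$$\mathbb E\,\mathrm{tr}\,W^{-1}=\frac q{N_1-q-1},\qquad\mathbb E\,\mathrm{tr}\,W^{-2}=\frac{q(N_1-1)}{(N_1-q)(N_1-q-1)(N_1-q-3)}.$$
The corresponding moments of $W_j$ are larger by factors of at most $M$ and $M^2$.

These bounds also justify the Sobolev hypothesis. The map $P_j$ is smooth off the set where $Z_{(j)}$ is rank deficient. That set has codimension at least two, so almost every coordinate line avoids it, and $P_j$ and its derivative are square integrable.

We conclude that $\mathbb E\|\widehat u_H-u\|_2^2\le CD/N$. Markov's inequality and Lemma A.2 prove (i).

**Part (ii).** The upper bound follows from (i). The lower bound $c\min(1,k\ell/n)$ was proved with $\Omega=I$, which is allowed for every $H$. This settles $d=1$.

For $d\ge2$, use a node of largest degree as the only hub, with its $d-1$ neighbors as leaves. Let $r^2=c_1\min(1,d/N)$. By comparison of volumes, the ball of radius $r$ in $\mathbb R^{d-1}$ contains at least $16^{d-1}$ points at mutual distance at least $r/16$. Use these points as the matrices $A$.

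By (A.6) with $A'=A$, and (A.7), each model has divergence at most $CNr^2\le Cc_1d$ from the model $A=0$. Their coefficient vectors are at distance at least $Rr/32$. Now (A.8) gives the lower bound $c\min(1,d/N)$. □

### A.4. Proof of Corollary 4.2

*Proof.* For the upper bound, use whichever of Theorems 4.1(i) and 4.3(i) gives the smaller rate.

For the lower bound, fix a large absolute constant $C_2$. If $k\le C_2$, $d\le C_2\sqrt k$ or $D\le C_2k$, then $\min(D,d\sqrt k)\le C_2(k+d)$. Theorem 4.3(ii), applied to a star on $d$ nodes together with isolated nodes, then suffices.

Otherwise apply Lemma A.3 with
$$m=m_0,\quad\mu=\lceil\log m_0\rceil,\quad q=\lfloor\sqrt{k/\mu}\rfloor,\quad h=\Big\lfloor\min\Big(\frac{d-1}2,\frac{D-1}{qm_0}\Big)\Big\rfloor.$$
For large $C_2$ we have $q\ge1$, $h\ge6\sqrt k$ and $t\le d-1$. Both $tq\le k$ and $Lm$ are at most $D-1$. Thus the bipartite graph fits on $p$ nodes, and its neighborhoods have at most $D$ nodes. Finally, $L\asymp\min(d\sqrt k,D)$. □

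### A.5. Proof of Theorem 4.4

*Proof.* Use the construction of Section A.2 with $k$ hubs, each joined to its own $d-1$ leaves with weight $a_0/\sqrt{d-1}$. Then $\|A\|=a_0$. There are $s=k(d-1)\ge kd/2$ leaves, each with coefficient $a_0R/(2\sqrt s)$. The support of $\beta^0$ is the union of the stars, so closure holds.

Let $Z$ be the $n\times s$ matrix of leaf predictors. Its rows have covariance $(I-AA^{\mathrm T})^{-1}$, which lies between $I$ and $MI$. For a unit vector $\mathbf r\in\mathbb R^n$, put
$$\Phi(\mathbf r)=\sum_{i=1}^s\min\{1,(-Z^{\mathrm T}\mathbf r)_i\vee0\}.$$
This is at most the number of negative coordinates of $Z^{\mathrm T}\mathbf r$.

For fixed $\mathbf r$, the vector $Z^{\mathrm T}\mathbf r$ has the same law as a row of $Z$. Hence $\mathbb E\,\Phi(\mathbf r)\ge sP(g\le-1)\ge0.15s$. As a function of a standard Gaussian vector, $\Phi(\mathbf r)$ is $\sqrt{Ms}$-Lipschitz. Gaussian concentration gives
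$$P\{\Phi(\mathbf r)<0.1s\}\le e^{-s/(800M)}.$$

For $n\le s$, we have $\|Z\|\le3\sqrt{Ms}$ with probability at least $1-e^{-s/2}$. On this event, $\Phi$ is $3\sqrt M s$-Lipschitz in $\mathbf r$. Take a net of the unit sphere with radius $1/(60\sqrt M)$ and at most $(1+120\sqrt M)^n$ points. If $n\le ckd$, a union bound shows that, with probability at least $1-2e^{-ckd}$,
$$\Phi(\mathbf r)\ge s/20\quad\text{for every unit vector }\mathbf r.$$

On this event, (4.1) forces $\check\beta_i\le0$ on at least $s/20$ leaves. Therefore every sign-aligned vector satisfies
$$\|\check\beta-\beta^0\|_2^2\ge\frac s{20}\cdot\frac{a_0^2R^2}{4s}=\frac{a_0^2R^2}{80}.\qquad\square$$
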